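# The Nearest Comonotone Allocation Is a Concave Order Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the comonotone allocation nearest in mean square to a given square integrable allocation is weakly preferred to it by every risk-averse agent. Among strictly convex costs of the net transfers, exactly the quadratic costs of bilateral trade on a connected network have this property. The resulting improvement map extends continuously to $L^1$. For the mean square cost and $n$ agents, we determine its best $L^p$-Lipschitz constant on allocations of a common aggregate risk. The constant is $2\lfloor n^2/4\rfloor-1$ for $p=1$, it is $\lfloor (n^2-1)/2\rfloor$ for $p=\infty$, and it has exact order $n^{|1-2/p|}$ for each fixed $p\in(1,\infty)$.

**Key words:** comonotone improvement, concave order, metric projection, optimal capital and risk allocations.

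## 1 Introduction

Much of the theory of risk sharing rests on the comonotone improvement theorem. It says that any allocation of an aggregate risk $X$ can be replaced by increasing functions of $X$ without making a risk-averse agent worse off. Landsberger and Meilijson [12] proved it for two agents and finitely many states. Filipović and Svindland [9] and Ludkovski and Rüschendorf [13] extended it to integrable risks. Carlier, Dana and Galichon [3] gave a variational proof, Denuit et al. [6] an algorithmic one, and Blier-Wong and Lauzier [1] a version with feasibility constraints.

In this paper we ask how much trade the improvement requires. Suppose that $n$ agents hold $Y_1,\dots,Y_n$, with sum $X$. A planner who ignores their preferences, and only wants to reach a comonotone allocation with the smallest transfers, solves

$$\min\Big\{\sum_{i=1}^n E\big[(f_i(X)-Y_i)^2\big]\ \Big|\ f_i \text{ increasing},\ \sum_{i=1}^n f_i=\mathrm{Id}_{\mathbb R}\Big\}.\tag{1.1}$$

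How much more must be transferred if every agent has to consent?

Our first result is that nothing more is needed. For square integrable $Y_i$, the solution of (1.1) is *itself* an improvement for every agent. We also find all strictly convex transfer costs with this property. They are the quadratic costs of bilateral trade on a connected network.

Problem (1.1) therefore singles out one improvement $\Pi Y$ of each allocation $Y$. We show that $\Pi$ extends continuously to $L^1$, where (1.1) may have no finite value. For fixed $X$ it is Lipschitz continuous in every $L^p$, with a constant that does not depend on the distribution of $X$. We compute the best such constant for $p=1$ and $p=\infty$, and its order in $n$ for all other $p$. If $X$ varies too, $\Pi$ is Hölder continuous on bounded subsets of $L^2$, with best exponent $1/2$.

The question arises from section 4 of [9]. There an allocation is discretised and improved by the algorithm of [12], and a convergent subsequence is extracted. The introduction of [9] suggests using this construction for computation. It is then natural to ask which improvement is being approximated, and how it depends on the data. With $\Pi$ in place of the algorithm, the whole sequence converges, the limit is independent of the discretisation, and there is an error bound in $L^2$.

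The closest earlier result is that of [3]. It imposes the improvement property as a constraint, minimises a strictly convex functional, and deduces comonotonicity. We impose comonotonicity and deduce the improvement property. For a single monotone function without a sum constraint, it is classical that isotonic regression reduces risk and is nonexpansive in $L^p$, see [14]. Our uniform bounds are also reminiscent of Shadrin's mesh-independent bound for spline projections [15]. To the best of our knowledge, neither the improvement property of (1.1) nor a Lipschitz estimate for a comonotone improvement has appeared before.

Section 2 states the results. In section 3 we derive an optimality condition and reduce the Lipschitz problem to a linear one. Section 4 proves the improvement property and its converse, and section 5 determines the constants. Section 6 gives examples. The standard facts that we use are listed in section A.

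## 2 Statement of Main Results

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless and let $n\ge2$. "Increasing" is meant in the weak sense. We write $|\cdot|_p$ for the $\ell^p$-norm on $\mathbb R^n$, $e_i$ for the unit vectors, $\mathbf 1_S=\sum_{i\in S}e_i$, $\mathbf 1=(1,\dots,1)$, and $H=\{z\in\mathbb R^n\mid z\cdot\mathbf 1=0\}$. The space $(L^p)^n$ carries the norm
$$\|Y\|_p=\Big(\sum_i E|Y_i|^p\Big)^{1/p},\qquad \|Y\|_\infty=\max_i\|Y_i\|_{L^\infty}.$$
The concave order $U\succeq_c V$ means that $E[u(U)]\ge E[u(V)]$ for all concave $u:\mathbb R\to\mathbb R$.

**Definition 2.1.** A vector $Y\in(L^1)^n$ is an *allocation* of $X=\sum_iY_i$. Let $\mathbb A$ be the set of $f=(f_1,\dots,f_n)$ with $f_i:\mathbb R\to\mathbb R$ increasing and $\sum_if_i=\mathrm{Id}_{\mathbb R}$. The *comonotone* allocations of $X$ form the set
$$\mathcal C(X)=\{f(X)\mid f\in\mathbb A\}.$$
An allocation $Z$ of $X$ is an *improvement* of $Y$ if $Z_i\succeq_cY_i$ for all $i$.

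Every $f\in\mathbb A$ satisfies $|f(x)-f(\tilde x)|_1=|x-\tilde x|$. The derivatives $f'$ are exactly the measurable functions with values in the unit simplex.

**Definition 2.2.** A *transfer cost* is a strictly convex function $c:H\to[0,\infty)$ with $c(0)=0$. Let $\gamma_{ij}=\gamma_{ji}\ge0$, $i\ne j$, be weights whose positive entries form a connected graph on $\{1,\dots,n\}$. Their Laplacian
$$(\Delta\lambda)_i=\sum_{j\ne i}\gamma_{ij}(\lambda_i-\lambda_j)$$
is positive definite on $H$. Let $M:H\to H$ be its inverse. We call $c(z)=z\cdot Mz$ a *network cost*.

By Thomson's principle [7], $z\cdot Mz$ is the least value of $\sum_{i<j}t_{ij}^2/\gamma_{ij}$ over bilateral payments $t_{ij}=-t_{ji}$ along the edges with net effect $\sum_jt_{ij}=z_i$. The weights $\gamma_{ij}=1/n$ give $c(z)=|z|_2^2$.

For an allocation $Y$ of $X$, consider

$$\min_{Z\in\mathcal C(X)}E[c(Z-Y)].\tag{2.2}$$

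Transfer costs are coercive, so (2.2) has a unique solution whenever $Y$ is simple.

**Theorem 2.3.** *For a transfer cost $c$ the following are equivalent:*

*(i) $c$ is a network cost;*

*(ii) for every simple $Y$, the solution of (2.2) is an improvement of $Y$.*

*In this case (2.2) has a unique solution $\Pi_cY$ for every $Y\in(L^2)^n$, and $\Pi_cY$ is an improvement of $Y$.*

**Theorem 2.4.** *Let $c$ be a network cost. Then $\Pi_c$ has a unique continuous extension to a map $(L^1)^n\to(L^1)^n$. The extension sends every allocation to a comonotone improvement, and it maps $(L^p)^n$ continuously into itself for every $p\in[1,\infty]$.*

Write $\Pi$ for the map belonging to $c=|\cdot|_2^2$. Let $K_p(n)$ be the least constant such that

$$\|\Pi Y-\Pi\tilde Y\|_p\le K_p(n)\,\|Y-\tilde Y\|_p\tag{2.3}$$

for all $Y,\tilde Y\in(L^p)^n$ with $\sum_iY_i=\sum_i\tilde Y_i$. Hilbert space projections onto closed convex sets are nonexpansive, so $K_2(n)=1$.

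**Theorem 2.5.** *(i) For all $n\ge2$,*
$$K_1(n)=2\Big\lfloor\frac{n^2}4\Big\rfloor-1,\qquad K_\infty(n)=\Big\lfloor\frac{n^2-1}2\Big\rfloor .$$

*(ii) For $1<p<\infty$ there is a constant $C_p$ such that, for all $n\ge 2$,*
$$\tfrac1{120}\,n^{|1-2/p|}\le K_p(n)\le C_p\,n^{|1-2/p|}.$$

*(iii) If $Y,\tilde Y\in(L^2)^n$ are allocations of $X$ and $\tilde X$, and $\delta=\|Y-\Pi Y\|_2+\|\tilde Y-\Pi\tilde Y\|_2$, then*
$$\|\Pi Y-\Pi\tilde Y\|_2\le\|Y-\tilde Y\|_2+\big(\delta\,\|X-\tilde X\|_{L^2}\big)^{1/2}.$$

**Remark 2.6.** Since $X\mathbf 1/n$ is comonotone, $\delta\le\|Y\|_2+\|\tilde Y\|_2$. So (iii) gives Hölder continuity with exponent $1/2$ on bounded sets. Example 6.2 shows that no larger exponent is possible, and that (2.3) needs a common aggregate risk. Sharpness here always refers to $\Pi$. For $p\neq2$ we do not claim that $\Pi$ has the smallest constant among all improvement maps. ‖

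For risk measures we obtain the following. An allocation of $X$ is *optimal* if it minimises $\sum_i\rho_i(Y_i)$.

**Corollary 2.7.** *Let $\rho_1,\dots,\rho_n:L^p\to(-\infty,\infty]$ be proper, lower semicontinuous, law-invariant and convex, and let $c$ be a network cost.*

*(i) We have $\rho_i((\Pi_cY)_i)\le\rho_i(Y_i)$ for all $Y\in(L^p)^n$ and all $i$. In particular, $\Pi_c$ retracts the optimal allocations of any $X\in L^p$ continuously onto the comonotone optimal ones.*

*(ii) Let $p=2$, let $X\in L^2$ have an allocation of finite total risk, and let $W\in\mathcal C(X)$. Then the allocation $Y\in(L^2)^n$ of $X$ that minimises $\sum_i\rho_i(Y_i)+E[c(Y-W)]$ is comonotone.*

*Proof.* Part (i) follows from theorem 2.4 and (A2). In (ii) the objective is proper, lower semicontinuous and strongly convex, so it has a unique minimiser $Y$. On allocations of $X$, the map $\Pi_c$ is nonexpansive for the norm $E[c(\cdot)]^{1/2}$, and it fixes $W$. Hence replacing $Y$ by $\Pi_cY$ increases no term of the objective. Thus $Y=\Pi_cY$. □

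So trading under network costs never destroys comonotonicity, although the cost term is not a function of the marginal laws of $Y$. The argument for (ii) is the usual one for convex sets invariant under a resolvent, see Brezis [2].

## 3 Preliminaries and Problem Reduction

Let $W\in L^1$ have mean zero and let $k:\mathbb R\to\mathbb R$ be Lipschitz continuous. Suppose that $WX\in L^1$ or that $k'$ is integrable. Since $k(X)-k(0)=\int k'(x)(1_{\{X>x\}}-1_{\{0>x\}})\,dx$, Fubini's theorem gives

$$E[Wk(X)]=\int k'(x)\,E[W1_{\{X>x\}}]\,dx.\tag{3.4}$$

Fix a network cost. For an allocation $Y\in(L^1)^n$ of $X$ and for $f\in\mathbb A$, put
$$R(x)=E\big[(Y-f(X))1_{\{X>x\}}\big]\in H,\qquad\lambda(x)=MR(x).$$
We say that $f$ satisfies the *layer condition* for $Y$ if

$$E[f(X)]=E[Y]\quad\text{and}\quad f'(x)\cdot\lambda(x)=\max_j\lambda_j(x)\ \text{ for Lebesgue-a.e. }x.\tag{3.5}$$

In words, each layer of $X$ goes only to agents $i$ for whom $\lambda_i$ is maximal. Optimality conditions of this type are familiar in comonotone risk sharing, see Jouini, Schachermayer and Touzi [11] and Carlier and Lachapelle [4].

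**Lemma 3.1.** *Let $Y\in(L^2)^n$. Then (2.2) has a unique solution, and $f(X)$ is this solution if and only if $f$ satisfies (3.5).*

*Proof.* The set $\mathcal C(X)$ is convex, and it is closed in $(L^2)^n$ by (A1). So (2.2) is a Hilbert space projection problem. Its unique solution $f(X)$ is characterised by

$$E\big[M(Y-f(X))\cdot(g(X)-f(X))\big]\le0\quad\text{for all }g\in\mathbb A.\tag{3.6}$$

Taking $g=f+z$ with $z\in H$ gives $E[f(X)]=E[Y]$. Under this equality, (3.4) turns (3.6) into $\int\lambda\cdot(g'-f')\,dx\le0$. As $g'$ is an arbitrary measurable function into the simplex, this is equivalent to the second part of (3.5). □

The layer condition needs only first moments, and it still determines the allocation.

**Lemma 3.2.** *For every $Y\in(L^1)^n$ some $f\in\mathbb A$ satisfies (3.5), and $f(X)$ is unique. The map $Y\mapsto f(X)$ is continuous from $(L^p)^n$ to itself for every $p\in[1,\infty]$.*

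*Proof.* **Step 1: Uniqueness.** Let $f$ and $\tilde f$ satisfy (3.5). Put $k=f-\tilde f$ and
$$V(x)=E[k(X)1_{\{X>x\}}],\qquad m(x)=k(x)\cdot MV(x).$$
Then $V(\pm\infty)=0$ and $MV=\tilde\lambda-\lambda$. So (3.5) gives $k'\cdot MV\le0$ a.e. Let $\mu$ be the law of $X$. Since $dV=-k\,d\mu$ and $k$ is continuous, the product rule yields
$$dm=k'\cdot MV\,dx-c(k)\,d\mu,\qquad d\,c(V)=-\big(m(x)+m(x-)\big)\,d\mu .$$
In particular $m$ is decreasing.

If $m(a)<0$, then $c(V)$ is increasing on $[a,\infty)$ and tends to $0$. This forces $V(a)=0$, contradicting $m(a)<0$. If $m(a)>0$, then $c(V)$ is decreasing on $(-\infty,a]$ with limit $0$ at $-\infty$, and again $V(a)=0$. Hence $m\equiv0$. The formula for $dm$ now gives $c(k)=0$ $\mu$-a.e., that is, $f(X)=\tilde f(X)$.

**Step 2: Existence and continuity.** Let $Y^l\to Y$ in $(L^p)^n$, with sums $X^l$, and let $f^l$ satisfy (3.5) for $Y^l$. Then $|f_i^l(0)|\le|E[Y_i^l]|+E|X^l|$. By (A1), along a subsequence, $f^l\to f\in\mathbb A$ locally uniformly and $(f^l)'\to f'$ weak\* in $L^\infty(\mathbb R)$. Therefore
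$$\|f^l(X^l)-f(X)\|_p\le\|X^l-X\|_{L^p}+\|f^l(X)-f(X)\|_p\to0.$$
For $p<\infty$ the last term tends to zero by dominated convergence, and for $p=\infty$ because $X$ is bounded.

It follows that $\lambda^l(x)\to\lambda(x)$ boundedly at every $x$ that is not an atom of $X$. So on every bounded interval $I$,
$$\int_I\big(\max_j\lambda_j-f'\cdot\lambda\big)\,dx=\lim_l\int_I\big(\max_j\lambda^l_j-(f^l)'\cdot\lambda^l\big)\,dx=0 .$$
The means converge as well, so $f$ satisfies (3.5) for $Y$.

Taking $p=1$ and simple $Y^l$, lemma 3.1 now gives existence. By step 1 the limit does not depend on the subsequence, which gives continuity. □

For the rest of this section $c=|\cdot|_2^2$, so that $\lambda=R$. We describe the linear pieces of $\Pi$.

A *scheme* consists of *nodes* $0=t_0<\dots<t_m=T$ and nonempty sets $S_0,\dots,S_m\subset\{1,\dots,n\}$ with $S_0=S_m=\{1,\dots,n\}$. The intervals $(t_{k-1},t_k)$ are its *cells*. Let $\mathcal V$ be the space of functions $u:\mathbb R\to H$ such that

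- $u$ vanishes outside $[0,T]$ and is constant on each cell;
- at $t_k$, only the coordinates $u_i$ with $i\in S_k$ may jump.

Let $P$ be the orthogonal projection of $L^2([0,T];\mathbb R^n)$ onto $\mathcal V$. We regard $\mathbb R^n$-valued functions as scalar functions on $[0,T]\times\{1,\dots,n\}$, equipped with the product $\nu$ of Lebesgue and counting measure. Write $\|P\|_p$ for the operator norm on $L^p(\nu)$, and $\|P\|_{p,H}$ for the norm of the restriction to $H$-valued functions. Rescaling $[0,T]$ changes neither norm.

Subtracting the average of the coordinates from $y$ leaves $Py$ unchanged and at most doubles $\|y\|_p$. Also, $P$ is self-adjoint. Hence

$$\|P\|_{p,H}\le\|P\|_p\le2\|P\|_{p,H},\qquad\|P\|_p=\|P\|_q\quad\text{if }\tfrac1p+\tfrac1q=1.\tag{3.7}$$

The function $u=Py$ depends only on the integrals of $y$ over the cells. So it is also defined when $y$ is a point mass inside a cell. We call
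$$v(t)=\int_{[0,t]}(u-y)$$
the *potential* of $y$. For $i,j\in S_k$ the function $(e_i-e_j)1_{[0,t_k]}$ belongs to $\mathcal V$. Therefore

$$v_i(t_k)=v_j(t_k)\quad\text{for all }i,j\in S_k.\tag{3.8}$$

In particular, $v(T)=0$ if $y$ is $H$-valued. One may think of $u$ as the current and of $v$ as the voltage in $n$ parallel wires, where the wires in $S_k$ are joined at $t_k$, cf. [7].

**Lemma 3.3.** *$K_p(n)$ is the supremum of $\|P\|_{p,H}$ over all schemes.*

*Proof.* Call the supremum $K$. Suppose first that $X$ takes the values $x_1<\dots<x_m$. Put $t_k=\mathbb P(X\le x_k)$, and identify functions of $X$ with step functions on $[0,1]$. For $Z\in\mathcal C(X)$, condition (3.5) says that $E[Z]=E[Y]$, and that $Z_i$ jumps at an interior node $t_k$ only if $R_i(x_k)=\max_jR_j(x_k)$.

To prove (2.3) with constant $K$, we may replace $Y$ and $\tilde Y$ by their conditional expectations given $X$. This changes neither $\Pi Y$ nor $\Pi\tilde Y$, and does not increase $\|Y-\tilde Y\|_p$. Let $Y^s=Y+s(\tilde Y-Y)$ and $Z^s=\Pi Y^s$.

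For a choice $\mathbf S=(S_1,\dots,S_{m-1})$, let $I_{\mathbf S}$ be the set of $s\in[0,1]$ such that, for each $k$, the jump of $Z^s$ at $t_k$ is supported on $S_k$ and $R^s(x_k)$ is constant on $S_k$. These finitely many sets are closed, and they cover $[0,1]$ by (3.5).

Let $s,s'\in I_{\mathbf S}$. Then $Z^s-Z^{s'}\in\mathcal V$. The function $\xi=(Y^s-Z^s)-(Y^{s'}-Z^{s'})$ has integral zero, and $\int_{t_k}^1\xi$ is constant on $S_k$. Summation by parts shows that $\xi\perp\mathcal V$. Thus
$$Z^s-Z^{s'}=P(Y^s-Y^{s'}).$$
So $s\mapsto Z^s$ has Lipschitz constant $K\|Y-\tilde Y\|_p$ on each member of a finite closed cover of $[0,1]$, and hence on $[0,1]$.

For general $Y,\tilde Y$ with a common sum, condition both on finite $\sigma$-algebras increasing to $\sigma(Y,\tilde Y)$. The sums remain equal and the distance does not increase. Lemma 3.2 with $p=1$, and lower semicontinuity of $\|\cdot\|_p$ under $L^1$-convergence, give $K_p(n)\le K$.

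Conversely, take a scheme with $T=1$, and realise its cells as a partition of $\Omega$. Let $Z$ have the jump $\mathbf 1_{S_k}$ at each interior node $t_k$, and let $X=\sum_iZ_i$. Define an allocation $Y$ of $X$, constant on the cells, by
$$E[Y]=E[Z],\qquad R(x_k)=\mathbf 1_{S_k}-\tfrac{|S_k|}n\mathbf 1 .$$
Let $h$ be an $H$-valued step function with potential $v$. For small $s>0$, the allocation $Z+sPh$ is comonotone, and its jump at $t_k$ is supported on $S_k$. For the pair $(Y+sh,\,Z+sPh)$, the means agree and $R(x_k)$ becomes $R(x_k)+sv(t_k)$. By (3.8), this vector is still maximal on $S_k$ if $s$ is small. So $\Pi(Y+sh)=\Pi Y+sPh$, and $K_p(n)\ge\|P\|_{p,H}$. □

## 4 Concave Order Improvement by Projection

The following proposition is the core of theorems 2.3 and 2.4.

**Proposition 4.1.** *Let $Y\in(L^1)^n$ and let $f\in\mathbb A$ satisfy (3.5) for some network cost. Then $f(X)$ is an improvement of $Y$.*

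*Proof.* Fix $i$. At almost every $x$ with $f_i'(x)>0$, the coordinate $\lambda_i(x)$ is maximal, and so
$$R_i(x)=(\Delta\lambda(x))_i=\sum_{j\ne i}\gamma_{ij}\big(\lambda_i(x)-\lambda_j(x)\big)\ge0 .$$
Thus $f_i'R_i\ge0$ a.e. Let $\psi\in C^2(\mathbb R)$ be convex, with $\psi''$ of compact support. By convexity and (3.4),
$$E[\psi(Y_i)]-E[\psi(f_i(X))]\ge E\big[\psi'(f_i(X))\,(Y_i-f_i(X))\big]=\int\psi''(f_i)\,f_i'\,R_i\,dx\ge0 .$$
Every function $x\mapsto(x-a)^+$ is a uniform limit of such $\psi$. As the means agree, (A2) gives $f_i(X)\succeq_cY_i$. □

*Proof of theorems 2.3 and 2.4.* Lemmas 3.1 and 3.2 and proposition 4.1 give everything except the implication (ii) ⇒ (i) in theorem 2.3. So assume (ii).

**Step 1: $c$ is quadratic.** Let $W$ be simple and $H$-valued with mean zero, and take $Y=-W$. Then $X=0$, and $\mathcal C(X)$ consists of the constants $z\in H$. The only improvement among them is $z=0$. Hence $z\mapsto E[c(z+W)]$ is minimal at $0$. If $c$ is differentiable at the values of $W$, it follows that $E[\nabla c(W)]=0$.

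The convex function $c$ is locally Lipschitz and differentiable almost everywhere. Let $W$ be uniform on $\{w,-w\}$, and then on $\{w,\tilde w,-w-\tilde w\}$. This shows that
$$\nabla c(w+\tilde w)=\nabla c(w)+\nabla c(\tilde w)\quad\text{for a.e. }(w,\tilde w)\in H^2 .$$
Averaging over $\tilde w$ in a ball, we see that $\nabla c$ agrees a.e. with a continuous function. That function is additive, hence linear. So $c(z)=z\cdot Mz$ for a symmetric $M:H\to H$, which is positive definite by strict convexity.

**Step 2: The inverse of $M$ is a Laplacian.** Let $\Delta$ be the symmetric $n\times n$ matrix with $\Delta=M^{-1}$ on $H$ and $\Delta\mathbf 1=0$. Fix $j$, let $\eta=\pm1$ with equal probabilities, and put
$$Z=\eta(\mathbf 1-e_j),\qquad Y=Z-\varepsilon\eta\,\Delta e_j,\qquad \varepsilon>0 .$$
Both are allocations of $X=(n-1)\eta$, and $Z$ is comonotone. For every $g\in\mathbb A$,
$$E\big[M(Y-Z)\cdot(g(X)-Z)\big]=-\varepsilon E[\eta\,g_j(X)]\le0 .$$
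So $Z$ solves (2.2). By (ii), for $i\ne j$,
$$1=E|Z_i|\le E|Y_i|=|1-\varepsilon\Delta_{ij}|.$$
Taking $\varepsilon$ small gives $\Delta_{ij}\le0$. Hence $\Delta$ is the Laplacian of the weights $\gamma_{ij}=-\Delta_{ij}$. Its kernel is $\mathbb R\mathbf 1$, so the graph is connected. □

## 5 Proof of Theorem 2.5

By lemma 3.3, parts (i) and (ii) are statements about the projections $P$. Fix a scheme, let $u=Py$, and let $v$ be the potential. For an increasing $\varphi\in C^1(\mathbb R)$ put
$$J_\varphi(t)=\sum_i\varphi(v_i(t))\,u_i(t).$$
The jump of $u$ at $t_k$ is supported on $S_k$ and has coordinate sum zero. So by (3.8), $J_\varphi$ has no jump at any node. It vanishes outside $[0,T]$. On every open interval where $y$ vanishes, $J_\varphi$ is continuous and piecewise $C^1$, with

$$J_\varphi'=\sum_i\varphi'(v_i)\,u_i^2\ge0.\tag{5.9}$$

We also use the function
$$G(z)=\sum_{i<j}|z_i-z_j|.$$
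By convexity, $G\le\ell\lfloor r^2/4\rfloor$ for $r$ numbers lying in an interval of length $\ell$.

The proof has six steps.

**Step 1:** *Let $y=d\,\delta_\tau$, where $d\in\mathbb R^n\setminus\{0\}$ and $\tau$ lies inside a cell. Put $a=v(\tau-)$ and $b=v(\tau)=a-d$. Let $I$ be the smallest interval that contains $a_i$ and $b_i$ for all $i$ with $d_i\ne0$. Then $v_j(t)\in I$ for all $j$ and $t$, and*

$$\|u\|_1\le G(a)+G(b).\tag{5.10}$$

*Proof.* Choose $\varphi$ with $\varphi=0$ on $I$ and $\varphi'>0$ outside $I$. Then each $\varphi(v_j)$ is continuous at $\tau$, and so is $J_\varphi$. Thus $J_\varphi$ is increasing on $\mathbb R$ and has compact support, so it is zero. By (5.9), $\varphi'(v_j)u_j=0$ a.e. Hence every $\varphi(v_j)$ is constant and equal to $\varphi(0)$. Taking $j$ with $d_j\ne0$ shows that this constant is zero. This proves the first claim.

For any increasing $\varphi\in C^1$, (5.9) gives $J_\varphi\ge0$ on $(0,\tau)$ and $J_\varphi\le0$ on $(\tau,T)$. Since $v$ is piecewise affine, for all but finitely many $t$ the equality $v_i(t)=v_j(t)$ implies $u_i(t)=u_j(t)$. Fix such a $t<\tau$ inside a cell, and relabel so that $v_1(t)\ge\dots\ge v_n(t)$. Put $s_k=u_1(t)+\dots+u_k(t)$, so that $s_0=s_n=0$.

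If $v_k(t)>v_{k+1}(t)$, choose $\varphi$ rising from $0$ to $1$ between these two values. Then $s_k=J_\varphi(t)\ge0$. Across a block of equal $v_i(t)$, the sequence $s_k$ is affine in $k$. So all $s_k$ are nonnegative, and
$$\frac d{dt}G(v)=\sum_{i<j}(u_i-u_j)=2\sum_ks_k\ge\sum_k|s_k-s_{k-1}|=|u|_1 .$$
In the same way, $-\frac d{dt}G(v)\ge|u|_1$ a.e. on $(\tau,T)$. Since $G(v(0))=G(v(T))=0$, integration gives (5.10). □

**Step 2:** *$\|P\|_1=\|P\|_\infty\le\lfloor(n^2-1)/2\rfloor$ and $\|P\|_{1,H}\le2\lfloor n^2/4\rfloor-1$.*

*Proof.* The norm $\|P\|_1$ is the largest value of $\|P(e_i\delta_\tau)\|_1$. Take $d=e_1$ in step 1. Then $I=[b_1,a_1]$ has length one and contains $a_j=b_j$ for $j\ge2$. Hence
$$G(a)+G(b)=2G(a_2,\dots,a_n)+n-1\le2\Big\lfloor\frac{(n-1)^2}4\Big\rfloor+n-1=\Big\lfloor\frac{n^2-1}2\Big\rfloor .$$

The $\ell^1$-unit ball of $H$ is the convex hull of the vectors $(e_i-e_j)/2$. So for the second bound take $d=e_1-e_2$. Now $I$ is the convex hull of $[a_1-1,a_1]$ and $[a_2,a_2+1]$, and its length is $1+|a_1-a_2-1|$. The potential is the difference of the potentials for $e_1$ and $e_2$. Each of these has all its values in an interval of length one, so $I$ has length at most $2$. We estimate three kinds of terms in $G(a)+G(b)$.

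- We have $0\le a_1-a_2\le2$, and therefore $|a_1-a_2|+|b_1-b_2|=2$.
- The four points $a_1,b_1,a_2,b_2$ are placed symmetrically about the midpoint of $I$. For each $j\geq3$, their distances to $a_j=b_j\in I$ thus add up to at most $4$.
- The pairs within $\{3,\dots,n\}$ contribute at most $4\lfloor(n-2)^2/4\rfloor$.

Altogether,
$$G(a)+G(b)\le2+4(n-2)+4\Big\lfloor\frac{(n-2)^2}4\Big\rfloor=4\Big\lfloor\frac{n^2}4\Big\rfloor-2 .$$
Dividing by $|d|_1=2$ proves the claim. □

Interpolating step 2 with $\|P\|_2=1$ would give twice the exponent claimed in (ii). The right exponent comes from a weak type estimate. We use the duality form of the Calderón–Zygmund argument, in the manner of Duong and McIntosh [8].

**Step 3:** *There is an absolute constant $C$ such that $\nu(|Py|>\alpha)\le Cn\|y\|_1/\alpha$ for all $y\in L^1(\nu)$ and $\alpha>0$. Consequently, $\|P\|_p\le C_pn^{|1-2/p|}$ for $1<p<\infty$.*

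*Proof.* We first prove a local bound. Suppose that $y$ vanishes on an open interval containing points $s<t<s'$, none of which is a node. Then

$$|u(t)|_\infty\le\tfrac12\big(|u(s)|_1+|u(s')|_1\big).\tag{5.11}$$

Indeed, let $u_i(t)\ne0$, and take a small interval in $(s,s')$ around $t$ on which $u_i$ is constant. Let $\varphi$ rise from $-\frac12$ to $\frac12$ on the image of this interval under $v_i$, and be constant on either side. The integral of $\varphi'(v_i)u_i^2$ over the small interval is $|u_i(t)|$. So (5.9) gives $|u_i(t)|\le J_\varphi(s')-J_\varphi(s)$, which implies (5.11).

Now let $y\in L^1(\nu)$ be arbitrary, extended by zero to $\mathbb R$. Apply (A3) to $|y(\cdot)|_1$ at level $\alpha$, and let $I_l$ be the resulting intervals. Put $U=\bigcup_lI_l$ and $U^*=\bigcup_l3I_l$, where $3I_l$ is the concentric interval of triple length. Split $y$ into $y^0=y1_{U^c}$ and $y^1=y1_U$. Then
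$$\|Py^0\|_2^2\le\|y^0\|_2^2\le\alpha\|y\|_1 .$$

Let $h$ vanish on $U^*$, with $\|h\|_2=1$, and put $w=Ph$. Let $w^*$ be the maximal function of $|w(\cdot)|_2$. Apply (5.11) to $h$, and average $s$ and $s'$ over the two outer thirds of $3I_l$. For a.e. $t\in I_l$ this gives
$$|w(t)|_\infty\le\frac1{2|I_l|}\int_{3I_l}|w|_1\le\frac32\sqrt n\,\inf_{I_l}w^* .$$
Since $\int_{I_l}|y|_1\le2\alpha|I_l|$ and $|U|\le\|y\|_1/\alpha$, the Cauchy–Schwarz inequality and (A4) give
$$|\langle Py^1,h\rangle|=|\langle y^1,w\rangle|\le3\alpha\sqrt n\int_Uw^*\le C'\big(n\alpha\|y\|_1\big)^{1/2}.$$
Taking the supremum over $h$, and adding the bound for $Py^0$, we obtain $\|1_{(U^*)^c}Py\|_2^2\le C''n\alpha\|y\|_1$. Here $C'$ and $C''$ are absolute constants. By Chebyshev's inequality,
$$\nu(|Py|>\alpha)\le n|U^*|+C''n\|y\|_1/\alpha\le(3+C'')\,n\|y\|_1/\alpha .$$
Now (A5) gives the bound on $\|P\|_p$ for $1<p<2$, and (3.7) gives it for $p>2$. □

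All upper bounds in (i) and (ii) are now proved. The lower bounds use one family of schemes.

Split $\{1,\dots,n\}$ into sets $A\ni1$ and $B\ni2$ with $|A|=\lceil n/2\rceil$. For $\theta\in\{0,1\}$ put
$$d=e_1-\theta e_2,\qquad b=\theta\mathbf 1_B-\mathbf 1_A,\qquad a=b+d .$$
Direct counting gives

$$G(a)+G(b)=\begin{cases}\lfloor(n^2-1)/2\rfloor,&\theta=0,\\[2pt] 4\lfloor n^2/4\rfloor-2,&\theta=1.\end{cases}\tag{5.12}$$

Consider a scheme with three consecutive interior nodes $\tau_-<\tau_0<\tau_+$, at distance one from each other, which carry the sets $\{1,2\}$, $A$ and $B$. Let $y=d\,1_{(\tau_-,\tau_0)}$ and $u=Py$. Denote the values of $u$ on the four cells adjacent to these nodes, from left to right, by $u^-,\hat u,\check u,u^+$. Put $\sigma=|u^-|_1+|u^+|_1$.

We have $\hat u=u^-+\beta(e_1-e_2)$ for some $\beta$. The jumps at $\tau_0$ and $\tau_+$ do not change the sum of the coordinates in $A$. Hence $\beta=\sum_{i\in A}(u_i^+-u_i^-)$, so that $|\beta|\le\sigma/2$ and $|\hat u|_1\le2\sigma$. Moreover, $\check u$ agrees with $u^+$ on $A$ and with $\hat u$ on $B$, so $|\check u|_1\le3\sigma$.

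Put $\kappa=v_1(\tau_-)=v_2(\tau_-)$. By (3.8),
$$v_i(\tau_+)=\begin{cases}\kappa-1+\hat u_1+\check u_i,&i\in A,\\ \kappa+\theta+\hat u_2+\check u_2,&i\in B.\end{cases}$$
Since $v(\tau_-)=v(\tau_+)+d-\hat u-\check u$, it follows that

$$|v(\tau_+)-\kappa\mathbf 1-b|_\infty\le5\sigma,\qquad|v(\tau_-)-\kappa\mathbf 1-a|_\infty\le10\sigma.\tag{5.13}$$

**Step 4:** *$K_p(n)\ge n^{|1-2/p|}/120$ for $1<p<\infty$.*

*Proof.* Take $\theta=1$, and let the scheme have just four cells, of lengths $n,1,1,n$. Then $\|u\|_1\ge n\sigma$. Since $v(T)=0$, (5.13) also gives
$$\|u\|_1\ge|v(\tau_+)|_1\ge\lfloor n/2\rfloor(2-10\sigma).$$
Using the first bound if $\sigma\ge1/10$ and the second otherwise, we get $\|u\|_1\ge n/10$. The total mass of $\nu$ is $n(2n+2)\le3n^2$, so Hölder's inequality gives $\|u\|_p\ge n^{2/p-1}/30$. As $y$ is $H$-valued and $\|y\|_p\le2$, we obtain $\|P\|_{p,H}\ge n^{2/p-1}/60$. This settles $p\le2$. The case $p>2$ follows from (3.7). □

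**Step 5:** *$K_1(n)\ge2\lfloor n^2/4\rfloor-1$ and $K_\infty(n)\ge\lfloor(n^2-1)/2\rfloor$.*

*Proof.* Given $z\in\mathbb R^n$, sort its coordinates, choose two neighbours with the largest gap $g$, and replace both by their average. This moves $z$ by $g$ in the $\ell^1$-norm and lowers $G(z)$ by exactly $g$. Also $g\ge G(z)/n^3$.

Starting from $b^0=b$ and repeating, we obtain $b^k=Q_kb^{k-1}$, where $Q_k$ averages a pair of coordinates. We define $a^k$ from $a^0=a$ in the same way. Then $G(a^k)$ and $G(b^k)$ tend to zero. Given $\varepsilon>0$, we can thus fix $N$ with

$$\sum_{k=1}^N\big(|a^k-a^{k-1}|_1+|b^k-b^{k-1}|_1\big)\ge G(a)+G(b)-\varepsilon.\tag{5.14}$$

To the right of $\tau_+$ place $N+1$ cells, of lengths $r,r^2,\dots,r^{N+1}$. For $k\le N$, let the right endpoint $\zeta_k$ of the $k$-th cell carry the pair averaged by $Q_k$. Put $\zeta_0=\tau_+$. Make the mirror image construction to the left of $\tau_-$, using the pairs for $a$.

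Let $r\to\infty$, with $n$ and $N$ fixed. By step 2, $\|u\|_1\le n^2$. So the value $u^k$ of $u$ on the $k$-th cell to the right is $O(r^{-k})$. The same holds on the left, and in particular $\sigma=O(1/r)$.

The jump condition at $\zeta_k$ says that $Q_ku^k=Q_ku^{k+1}$. Together with (3.8), this gives
$$v(\zeta_k)=Q_kv(\zeta_k)=Q_kv(\zeta_{k-1})+r^kQ_ku^{k+1}=Q_kv(\zeta_{k-1})+O(1/r).$$
By (5.13) and induction, $v(\zeta_k)-\kappa\mathbf 1\to b^k$. So for $k\le N$, the integral of $u$ over the $k$-th cell to the right tends to $b^k-b^{k-1}$. Likewise, its integral over the $k$-th cell to the left tends to $a^{k-1}-a^k$.

On each of these $2N$ cells, let $h$ be the vector of signs of the corresponding limit. Let $h=0$ elsewhere. Every nonzero value of $h$ has the form $e_i-e_j$, so $h$ is $H$-valued and $\|h\|_\infty\le1$. By (5.14),
$$\lim_{r\to\infty}\langle h,Py\rangle\ge G(a)+G(b)-\varepsilon .$$
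For $\theta=1$ we have $\langle h,Py\rangle\le\|Py\|_1\le2\|P\|_{1,H}$. For $\theta=0$ we have $\langle h,Py\rangle=\langle Ph,y\rangle\le\|P\|_{\infty,H}$. In view of (5.12) and lemma 3.3, letting $\varepsilon\to0$ proves both bounds. □

**Step 6:** *Part (iii) holds.*

*Proof.* Write $Z=\Pi Y$ and $\tilde Z=\Pi\tilde Y=\tilde f(\tilde X)$. Use (3.6) with $g=\tilde f$, and the bound $|\tilde f(\tilde X)-\tilde f(X)|_2\le|\tilde X-X|$. This gives
$$E[(Y-Z)\cdot(\tilde Z-Z)]\le\|Y-Z\|_2\,\|X-\tilde X\|_{L^2}.$$
Adding the same inequality with the roles exchanged, we find
$$\|Z-\tilde Z\|_2^2\le\|Y-\tilde Y\|_2\,\|Z-\tilde Z\|_2+\delta\,\|X-\tilde X\|_{L^2}.$$
Solving this quadratic inequality gives (iii). □

## 6 Examples

By (3.5), $\Pi Y$ depends on $Y$ only through $E[Y\mid X]$. This is the conditional mean risk sharing of Denuit and Dhaene [5], which is an improvement but need not be comonotone. When it is comonotone, it equals $\Pi Y$. The first example shows how $\Pi$ corrects it in the linear case.

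**Example 6.1. Linear regressions.** Suppose that
$$E[Y\mid X]=E[Y]+\beta\,(X-E[X]),\qquad\beta\in\mathbb R^n,\quad\beta\cdot\mathbf 1=1,$$
as happens for Gaussian $Y$. Let $\pi_i=(\beta_i-\vartheta)^+$, where $\vartheta$ is determined by $\sum_i\pi_i=1$. Then
$$\Pi Y=E[Y]+\pi\,(X-E[X]).$$
Indeed, $R(x)$ is the vector $\beta-\pi$ times the nonnegative number $E[(X-E[X])1_{\{X>x\}}]$. The coordinate $\beta_i-\pi_i=\min\{\beta_i,\vartheta\}$ is maximal whenever $\pi_i>0$, so (3.5) holds. Thus agents with $\beta_i\le\vartheta$ are fully insured, and all other agents reduce their exposure by the same amount. ‖

The second example was announced in remark 2.6.

**Example 6.2. Varying the aggregate risk.** Let $n=2$, $N\ge2$ and $m=4N^2$. Let $\omega$ be uniform on $\{1,\dots,m\}$, and put
$$X=\omega/m,\qquad\tilde X=2\lceil\omega/2\rceil/m .$$
Let $s_k=(-1)^k$ for $1\le k\le2N$ and $s_k=-(-1)^k$ for $2N<k\le4N$. Extend this sequence with period $4N$.

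Define $Z\in\mathcal C(X)$ and $\tilde Z\in\mathcal C(\tilde X)$ by giving the whole increment from $\omega=k$ to $\omega=k+1$ to agent 1 if $s_k=1$, and to agent 2 otherwise. Fix the constants by $Z_1=0$ on $\{\omega=1\}$ and $E[\tilde Z_1]=E[Z_1]$.

The difference $D=\tilde Z_1-Z_1$ has the increments $(-1)^k1_{\{s_k=1\}}/m$. It rises by $1/m$ at every second step for $2N$ steps, falls back in the same way, and has period $4N$. Hence, for an absolute constant $c_0>0$,
$$E|D|\ge\frac{c_0}N,\qquad|D|\le\frac Nm,\qquad\big|E[D1_{\{\omega>k\}}]\big|\le\frac{4N}m\cdot\frac Nm=\frac1m .$$
The last bound holds because $D$ sums to zero over each period.

Define $Y_1$ as a function of $\omega$ by $E[Y_1]=E[Z_1]$ and
$$E[(Y_1-Z_1)1_{\{\omega>k\}}]=s_k/m,\qquad1\le k<m .$$
Then $|Y_1|\le3$, and $s_kE[(Y_1-\tilde Z_1)1_{\{\omega>k\}}]\ge0$ for all $k$. Put $Y=(Y_1,X-Y_1)$ and $\tilde Y=(Y_1,\tilde X-Y_1)$. By (3.5), $\Pi Y=Z$ and $\Pi\tilde Y=\tilde Z$. So for every $p\in[1,\infty]$,
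$$\|Y-\tilde Y\|_p\le\frac1{4N^2},\qquad\|\Pi Y-\Pi\tilde Y\|_p\ge\frac{c_0}N .$$
Thus, even on uniformly bounded allocations, $\Pi$ satisfies no Hölder estimate with an exponent larger than $1/2$. ‖

## A Some Facts from Real and Convex Analysis

**(A1)** Every sequence $f^l\in\mathbb A$ with $f^l(0)$ bounded has a subsequence that converges locally uniformly to some $f\in\mathbb A$. This is the Arzelà–Ascoli theorem, cf. lemma C.1 in [9]. The derivatives are uniformly bounded, so they then converge to $f'$ weak\* in $L^\infty(\mathbb R)$.

**(A2)** For $U,V\in L^1$, we have $U\succeq_cV$ if and only if $E[U]=E[V]$ and $E[(U-a)^+]\le E[(V-a)^+]$ for all $a\in\mathbb R$. On an atomless space, every proper lower semicontinuous law-invariant convex function $\rho$ on $L^p$, $p\in[1,\infty]$, satisfies $\rho(U)\le\rho(V)$ whenever $U,V\in L^p$ and $U\succeq_cV$. See (4.4) and (B.13) in [9].

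The remaining facts are in Grafakos [10].

**(A3)** (Calderón–Zygmund) Let $g\in L^1(\mathbb R)$ be nonnegative and let $\alpha>0$. There are disjoint intervals $I_l$ such that $g\le\alpha$ a.e. outside their union and $\alpha|I_l|<\int_{I_l}g\le2\alpha|I_l|$ for each $l$.

**(A4)** (Hardy–Littlewood) The maximal function $g^*(t)=\sup_{I\ni t}|I|^{-1}\int_I|g|$, with the supremum over bounded intervals, satisfies $\|g^*\|_{L^2(\mathbb R)}\le C\|g\|_{L^2(\mathbb R)}$ for an absolute constant $C$.

**(A5)** (Marcinkiewicz) Let a linear operator be of weak type $(1,1)$ with constant $A_1$, and have norm at most one on $L^2$. Then for $1<p<2$ its norm on $L^p$ is at most $C_pA_1^{2/p-1}$, where $C_p$ depends only on $p$.

## References

[1] Blier-Wong, C. and Lauzier, J.-G. (2026), Comonotonic Improvement under Feasibility Constraints, arXiv:2604.24546.

[2] Brezis, H. (1973), *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland.

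[3] Carlier, G., Dana, R.-A. and Galichon, A. (2012), Pareto Efficiency for the Concave Order and Multivariate Comonotonicity, *Journal of Economic Theory*, 147, 207–229.

[4] Carlier, G. and Lachapelle, A. (2011), A Numerical Approach for a Class of Risk-Sharing Problems, *Journal of Mathematical Economics*, 47, 1–13.

[5] Denuit, M. and Dhaene, J. (2012), Convex Order and Comonotonic Conditional Mean Risk Sharing, *Insurance: Mathematics and Economics*, 51, 265–270.

[6] Denuit, M., Dhaene, J., Ghossoub, M. and Robert, C.Y. (2025), Comonotonicity and Pareto Optimality, with Application to Collaborative Insurance, *Insurance: Mathematics and Economics*, 120, 1–16.

[7] Doyle, P.G. and Snell, J.L. (1984), *Random Walks and Electric Networks*, Mathematical Association of America.

[8] Duong, X.T. and McIntosh, A. (1999), Singular Integral Operators with Non-smooth Kernels on Irregular Domains, *Revista Matemática Iberoamericana*, 15, 233–265.

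[9] Filipović, D. and Svindland, G. (2008), Optimal Capital and Risk Allocations for Law- and Cash-Invariant Convex Functions, *Finance and Stochastics*, 12, 423–439. Numbering refers to the version of 16 July 2007.

[10] Grafakos, L. (2014), *Classical Fourier Analysis*, 3rd edition, Springer.

[11] Jouini, E., Schachermayer, W. and Touzi, N. (2008), Optimal Risk Sharing for Law Invariant Monetary Utility Functions, *Mathematical Finance*, 18, 269–292.

[12] Landsberger, M. and Meilijson, I. (1994), Co-monotone Allocations, Bickel–Lehmann Dispersion and the Arrow–Pratt Measure of Risk Aversion, *Annals of Operations Research*, 52, 97–106.

[13] Ludkovski, M. and Rüschendorf, L. (2008), On Comonotonicity of Pareto Optimal Risk Sharing, *Statistics and Probability Letters*, 78, 1181–1188.

[14] Robertson, T., Wright, F.T. and Dykstra, R.L. (1988), *Order Restricted Statistical Inference*, Wiley.

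[15] Shadrin, A.Yu. (2001), The $L_\infty$-Norm of the $L_2$-Spline Projector Is Bounded Independently of the Knot Sequence: A Proof of de Boor's Conjecture, *Acta Mathematica*, 187, 59–137.
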